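# The Efficiency Limit of the Fourier Approach to One-dimensional Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We settle two questions about estimating a one-dimensional mixture of $k\ge2$ Gaussians with a common unknown variance from its empirical characteristic function at $K$ fixed frequencies. Efficiency is measured by Fisher information, relative to the full sample. First, we show that $K=O(k)$ frequencies, the number used by Liu and Zhang, can lose almost all of the information. For every large $k$ we construct an equal-weight mixture, with means within $\sqrt k$ standard deviations of the origin, at which every choice of $O(k)$ frequencies has efficiency exponentially small in $k$. For means in this range, order $k\log k$ frequencies are necessary and sufficient for constant worst-case efficiency. For means within $R$ standard deviations, with $R$ large and $k\le R^2$, the corresponding order is $R^2\log R$. Second, for a fixed mixture with unit component variance and $K\to\infty$, the least possible fraction of information lost is $\exp(-(\frac12+o(1))(12\pi bK)^{2/3})$. Here $b$ is the distance from the real axis to the nearest complex zero of the density. The best equispaced grid needs asymptotically three times as many frequencies for the same loss.

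**Keywords:** Gaussian mixture models, empirical characteristic function, Fisher information, efficiency limit.

## 1 Introduction

The parameters of a Gaussian mixture can be estimated from the likelihood, or from a few sample averages. The likelihood is asymptotically efficient, but each evaluation reads the entire sample. Averages need only one pass. With $k$ components and a common unknown variance, $2k$ moments identify the model [11] and give the minimax rate of convergence [22]. Values of the moment generating function have also been used [16].

Liu and Zhang [12] work with the empirical characteristic function at $K$ equispaced positive frequencies. They recover the parameters from a Hankel matrix, take $K=O(k)$ in their complexity analysis, and report better accuracy than the EM algorithm in experiments. Subsequent work studies model order selection from Fourier data when the variance is known [13, 6]. In particular, Gassiat and Naulet [6] find the optimal error exponents in the super-resolution regime up to a factor $e^{O(k)}$. These results do not say how much information about a given mixture survives compression to $K$ frequencies.

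The closest result on that question is due to Feuerverger and McDunnough [4]. They showed that a sufficiently fine and long grid brings the efficiency arbitrarily close to one. Later work passes to a continuum of frequencies [3, 23], computes the efficiency of moment methods numerically [5], or treats a single frequency in a location model [18]. Sketching methods for mixtures choose the frequencies at random [10]. To our knowledge, neither the number of frequencies required for efficiency nor their optimal placement has been determined for Gaussian mixtures.

### 1.1 Mathematical Model and Main Contributions

We observe i.i.d. samples $X_1,\dots,X_n$ with density

$$p(x)=\sum_{i=1}^k\pi_i\,g(x;\mu_i,s^2),\qquad k\ge2,\quad \pi_i>0,\quad \mu_1<\dots<\mu_k,$$

where $g(\cdot\,;\mu,s^2)$ is the Gaussian density. The unknown parameter is $\boldsymbol\theta=(\pi_1,\dots,\pi_{k-1},\mu_1,\dots,\mu_k,s^2)$. A *design* is a finite set $\Lambda\subset(0,\infty)$, and its Fourier data are

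$$Y_n(\omega)=\frac1n\sum_{j=1}^ne^{\iota\omega X_j},\qquad\omega\in\Lambda,$$

with $\iota$ the imaginary unit. Zero and negative frequencies add nothing, so the data of [12] correspond to the *uniform grid* $\{h,2h,\dots,Kh\}$. A design is not chosen from the sample, but our lower bounds allow it to depend on the true $\boldsymbol\theta$.

Let $\boldsymbol\Sigma$ be the covariance matrix of the vector $(\cos\omega X_1,\sin\omega X_1)_{\omega\in\Lambda}$, and let $\mathbf G$ be the derivative of its mean in $\boldsymbol\theta$. The information in the Fourier data is $\mathbf I_\Lambda=\mathbf G^T\boldsymbol\Sigma^{-1}\mathbf G$. With $\mathbf I$ the Fisher information of one sample, the *efficiency* of the design is

$$\operatorname{eff}(\Lambda,p)=\min_{\mathbf v\ne0}\frac{\mathbf v^T\mathbf I_\Lambda\mathbf v}{\mathbf v^T\mathbf I\mathbf v}\in[0,1].$$

Our contributions are the following.

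- For large $k$ and means in $[-s\sqrt k,s\sqrt k]$, constant worst-case efficiency requires order $k\log k$ frequencies, even with equal weights. A uniform grid of this size has efficiency close to one for all such mixtures. With $O(k)$ frequencies the efficiency can be exponentially small. We also determine the trade-off between these regimes, up to constants in the exponent.
- For a fixed mixture, we find the exact exponential rate at which the lost information decays as $K\to\infty$, both for optimal designs and for uniform grids.

The first lower bound uses the annihilating filter that underlies the Hankel method of [12]. Rank arguments are also used for approximation lower bounds in [14]. The matching upper bound uses the Turán–Nazarov inequality [15] and Ingham's products of sinc functions [9]. The exponents $2/3$ and $1/2$ in Section 3 are familiar from quadrature with Gaussian decay [17, 19], and the constant there is suggested by Widom's phase-space eigenvalue count [21].

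### 1.2 Paper organization

Section 2 determines the number of frequencies needed in the worst case. Section 3 compares designs for a fixed mixture. Section 4 concludes, and the proofs are in the Appendix.

## 2 Efficiency of Fourier data for 1d Gaussian mixtures

### 2.1 Notation and Preliminaries

By rescaling the data and the design, we take $s=1$ at the true parameter. The variance remains unknown to the estimator. Let $\mathcal M(k,R)$ be the class of these $k$-component mixtures with means in $[-R,R]$.

We write $\phi=g(\cdot\,;0,1)$, $\operatorname{sinc}z=\sin z/z$ and $\hat f(\omega)=\int f(x)e^{-\iota\omega x}dx$. Inner products, norms and distances are those of $L^2(p)$ unless indicated. The positive constants $c,C$ may change between occurrences, and are universal in this section and its proofs.

An *exponential polynomial of order at most $N$* is a function $\sum_jq_j(x)e^{\lambda_jx}$, with $\lambda_j\in\mathbb C$ and polynomials $q_j$ satisfying $\sum_j(1+\deg q_j)\le N$. Its translates span a space of dimension at most $N$.

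The score in direction $\mathbf v$ is $S=\dot p/p$, where

$$\dot p(x)=\mathbf v^T\nabla_{\boldsymbol\theta}\,p(x)=\sum_{i=1}^kQ_i(x)\phi(x-\mu_i),\qquad\deg Q_i\le2.\tag{2.1}$$

The scores form a real space $\mathcal S$ of dimension $2k$. Let $V_\Lambda$ be the span of $1$ and $e^{\pm\iota\omega x}$, $\omega\in\Lambda$, and let $\Pi_\Lambda$ be the orthogonal projection onto it. The entries of $\mathbf{Gv}$ are the covariances of $S$ with the cosines and sines, so $\mathbf v^T\mathbf I_\Lambda\mathbf v=\|\Pi_\Lambda S\|^2$. Therefore

$$\operatorname{eff}(\Lambda,p)=\min_{S\in\mathcal S,\ \|S\|=1}\|\Pi_\Lambda S\|^2=1-\max_{S\in\mathcal S,\ \|S\|=1}\operatorname{dist}(S,V_\Lambda)^2.\tag{2.2}$$

The following standard consequence of local asymptotic normality shows that efficiency limits every algorithm that uses the Fourier data.

**Proposition 2.1.** *Fix $p$ and $\Lambda$. There is a linear functional $\gamma(\boldsymbol\theta)$ whose Cramér–Rao bound is $1/n$ and which has the following property. If $\hat\gamma_n$ is any measurable function of the Fourier data, then*

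$$\lim_{H\to\infty}\liminf_{n\to\infty}\sup_{|\boldsymbol\theta'-\boldsymbol\theta|\le H/\sqrt n}n\,\mathbb E_{\boldsymbol\theta'}\big(\hat\gamma_n-\gamma(\boldsymbol\theta')\big)^2\ge\frac1{\operatorname{eff}(\Lambda,p)}.$$

Conversely, if the efficiency is positive, the optimally weighted generalized method of moments locally attains the asymptotic covariance $\mathbf I_\Lambda^{-1}$ [4, 8]. Thus $1/\operatorname{eff}$ is the factor by which the sample must grow to match an efficient likelihood estimator in the worst direction.

### 2.2 Lower bounds for arbitrary designs

Our main example has two groups of components. For $k\ge4$ put $a=\sqrt k/7$. Place $\lceil k/2\rceil$ equispaced means in $[a,2a]$ and $\lfloor k/2\rfloor$ in $[-2a,-a]$, including the endpoints. Give every component the weight $1/k$, and call the resulting density $p_k^\star$. It belongs to $\mathcal M(k,\sqrt k)$, and its means are at least $2/(7\sqrt k)$ apart.

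**Theorem 2.1.** *For all sufficiently large $k$, all $K\le ck\log k$ and every design with $K$ frequencies,*

$$\operatorname{eff}(\Lambda,p_k^\star)\le\exp\big(-ck\,e^{-CK/k}\big).$$

*The constants can be chosen so that the right side is at most $e^{-c\sqrt k}$ throughout this range.*

Informally, $\log p_k^\star$ has a sharp corner between the two groups, and one score is concentrated at this corner. To imitate that score, a trigonometric sum needs order $k$ terms in each of order $\log k$ frequency bands.

With unbalanced weights, two components already produce the same effect.

**Theorem 2.2.** *For all sufficiently large $R$ and every $k\ge2$, there is $p\in\mathcal M(k,R)$ such that every design with $K\le cR^2\log R$ frequencies satisfies*

$$\operatorname{eff}(\Lambda,p)\le\exp\big(-cR^2e^{-CK/R^2}\big).$$

**Remark 2.1.** The bad direction in both theorems perturbs only the weights, so the bounds persist when the means and variance are known. The proofs use only that elements of $V_\Lambda$ are exponential polynomials of order at most $2K+1$. They therefore also cover the first $2K$ moments, and any $2K$ values of the moment generating function. In particular, the $2k$ moments used in [11, 22] have efficiency at most $e^{-ck}$ at $p_k^\star$ for large $k$.

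### 2.3 The efficiency limit

Uniform grids match these bounds, with no condition on the weights or on the separation of the means.

**Theorem 2.3.** *Let $R$ be sufficiently large and $2\le k\le R^2$. Let $\Lambda$ be a uniform grid with step $h\le c/R$ and cutoff frequency $\Omega=Kh$. For every $p\in\mathcal M(k,R)$:*

*(a) if $\Omega\ge CR$, then $\operatorname{eff}(\Lambda,p)\ge cR^{-4}\exp(-CR^2e^{-c\Omega/R})$;*

*(b) if $\Omega\ge CR\log R$, then $\operatorname{eff}(\Lambda,p)\ge1-R^{-3}$.*

Since the conditions on $h$ and $\Omega$ are inequalities, it is enough to know $s$ within a constant factor. Define the *efficiency limit*

$$E_K(k,R)=\sup_{|\Lambda|\le K}\ \inf_{p\in\mathcal M(k,R)}\operatorname{eff}(\Lambda,p).$$

Combining Theorems 2.1 and 2.2 with Theorem 2.3 for $h=c/R$ gives the following.

**Corollary 2.1.** *Let $R$ be sufficiently large and $2\le k\le R^2$. The least $K$ with $E_K(k,R)\ge1/2$ is of order $R^2\log R$. For $CR^2\le K\le cR^2\log R$,*

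$$\log\frac1{E_K(k,R)}=R^2e^{-\Theta(K/R^2)}.$$

*When $R=\sqrt k$, both statements also hold within the class of equal-weight mixtures.*

## 3 Comparison of designs for a fixed mixture

Now fix $p$, with $s=1$, and write $\ell(\Lambda)=1-\operatorname{eff}(\Lambda,p)$ for the fraction of information lost. The density extends to an entire function. Put

$$b=\min\{|\operatorname{Im}z|:p(z)=0\}.$$

We have $\pi/(\mu_k-\mu_1)\le b<\infty$, with equality on the left when $k=2$. Let $\ell_K^{\rm opt}$ be the infimum of $\ell$ over all designs with $K$ frequencies, and $\ell_K^{\rm unif}$ the infimum over uniform grids with $K$ frequencies.

**Theorem 3.1.** *As $K\to\infty$,*

$$\log\frac1{\ell_K^{\rm opt}}\sim\frac12(12\pi bK)^{2/3},\qquad\log\frac1{\ell_K^{\rm unif}}\sim\frac12(4\pi bK)^{2/3}.\tag{3.1}$$

*Moreover, uniformly over $\Omega>0$ and designs $\Lambda\subset(0,\Omega]$ with $K$ frequencies,*

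$$\log\frac1{\ell(\Lambda)}\le(2b+o(1))\big(\Omega+4\sqrt{2K+1}\big).\tag{3.2}$$

**Remark 3.1.** To reach the loss $e^{-2T}$, the best uniform grid needs about $2T^{3/2}/(\pi b)$ frequencies, and the best design needs a third of that. Our optimal design has about $\pi^{-1}\sqrt{T-b\omega}$ points per unit length at frequency $\omega\in(0,T/b)$, apart from a short initial band. It depends on the mixture only through $b$.

**Remark 3.2.** The cutoff frequency derived in [12, (2.17)] does not depend on $K$. By (3.2), such a cutoff leaves a loss of at least $e^{-O(\sqrt K)}$. The rates in (3.1) require a cutoff of order at least $K^{2/3}$.

## 4 Conclusion and Future Works

Identification needs only $O(k)$ Fourier values, but for means spread over order $\sqrt k$ standard deviations, efficient estimation needs order $k\log k$ in the worst case. For a fixed mixture, the exact rate of information loss is governed by the nearest complex zero of the density.

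These are comparisons with efficient estimation as $n\to\infty$. They do not concern the convergence of the EM algorithm. The constants of Section 2 are not optimized, and Theorem 2.1 says nothing about the small values of $k$ in the experiments of [12]. The leading constant in Corollary 2.1, the range $k>R^2$, sample-dependent designs and higher dimensions remain open.

## 5 Appendix

### 5.1 Proof of Proposition 2.1

Choose $\mathbf v$ attaining the efficiency, with $\mathbf v^T\mathbf I\mathbf v=1$, and let $S$ be its score. Put $\gamma(\boldsymbol\theta)=\mathbf v^T\mathbf I\boldsymbol\theta$. Its Cramér–Rao bound is $1/n$, and it changes by $t/\sqrt n$ along $\boldsymbol\theta+t\mathbf v/\sqrt n$.

Let $\mathbf f=(f_1,\dots,f_d)$ be a basis of the centered real functions in the span of $V_\Lambda$ and $S$. The $f_j$ are analytic and have linearly independent derivatives. Hence $\det(f_j'(x_l))\ne0$ almost everywhere, and $\sum_{l\le d}\mathbf f(X_l)$ has a density. Prokhorov's theorem states that, for i.i.d. vectors with finite nonsingular covariance, the central limit theorem holds in total variation once some partial sum has a density (see [1]). It applies to $\mathbf W_n=n^{-1/2}\sum_{l\le n}\mathbf f(X_l)$.

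By local asymptotic normality [20, Theorem 7.2], the likelihood ratio of $\boldsymbol\theta+t\mathbf v/\sqrt n$ to $\boldsymbol\theta$ is $\exp(t\Delta_n-t^2/2)+o_P(1)$. Here $\Delta_n=n^{-1/2}\sum_lS(X_l)$ is a linear function of $\mathbf W_n$. The ratio and its limit in law both have mean one, so the ratios are uniformly integrable. They can therefore be approximated in $L^1$ by truncations of this exponential. It follows that, for each $t$, the normalized Fourier data converge in total variation to $\mathcal N(t\mathbf{Gv},\boldsymbol\Sigma)$.

This Gaussian shift has information $\operatorname{eff}(\Lambda,p)$ about $t$. Under a uniform prior on a bounded interval we may project estimators onto that interval, so the loss is bounded and the Bayes risks converge. As the interval grows, the Gaussian Bayes risk tends to $1/\operatorname{eff}(\Lambda,p)$. ∎

### 5.2 Proofs of Theorems 2.1 and 2.2

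Both theorems rest on one inequality.

**Lemma 5.1.** *Let $a\ge40$ and $1\le N\le a^3$. Every exponential polynomial $P$ of order at most $N$ satisfies*

$$\Big|\int P\phi\Big|\le\eta(a,N)\Big(\int|P|^2\cosh(ax)\,\phi\Big)^{1/2},\qquad\eta(a,N)=4\exp\Big(-\frac{a^2}{800}e^{-350N/a^2}\Big).$$

*Proof.* Normalize the integral on the right to one. Put $P_0=P\mathbf 1_{[-a,a]}$, $\psi=\hat P_0$ and $r=a/20$. On $[-a,a]$ we have $\cosh(ax)\phi(x)\ge e^{a|x|/2}/6$, so

$$\int|P_0|^2e^{a|x|/2}dx\le6.\tag{5.1}$$

The Cauchy–Schwarz inequality gives $|\psi(\omega)|\le(40/a)^{1/2}\le1$ for $|\operatorname{Im}\omega|\le2r$.

**Step 1: an annihilating filter.** Let $\tau=a/(4N)$. Any $N+1$ translates of $P$ are linearly dependent, so there are $c_0,\dots,c_N$ with

$$\sum_lc_lP(\cdot-l\tau)=0,\qquad\sum_l|c_l|^2=1.$$

The function $u(\omega)=\sum_lc_le^{-\iota l\tau\omega}$ has mean square one on $[-\pi/\tau,\pi/\tau]$. Hence $|u(\xi)|\ge1$ for some real $\xi$ with $|\xi|\le4\pi N/a$.

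The function $v=\sum_lc_lP_0(\cdot-l\tau)$ is supported in $[-a,5a/4]$ and vanishes on $[-3a/4,a]$. On the rest of its support, $|x-l\tau|\ge3a/4$ for all $l$. By (5.1),

$$\int|v|\le\sqrt{N+1}\int_{|x|\ge3a/4}|P_0|\le\sqrt{N+1}\,e^{-3a^2/16}.$$

Since $\hat v=u\psi$, we obtain

$$|u(\omega)\psi(\omega)|\le\sqrt{N+1}\,e^{-a^2/8}\le e^{-a^2/10},\qquad|\operatorname{Im}\omega|\le r.\tag{5.2}$$

**Step 2: propagation of smallness.** For real $t$, let $m(t)$ be the area mean of $-\log|\psi|$ over the disc with center $t$ and radius $r$. The mean of the subharmonic function $\log|u|$ over the disc at $\xi$ is nonnegative. Thus (5.2) gives $m(\xi)\ge a^2/10$.

The function $-\log|\psi|$ is superharmonic, and nonnegative for $|\operatorname{Im}\omega|\le2r$. If $|t-t'|\le r$, then $m(t')$ is at most four times its mean over the disc with center $t$ and radius $2r$. Such means decrease with the radius, so $m(t')\le4m(t)$.

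Any $t\in[-r,r]$ is at most $2+80\pi N/a^2$ such steps from $\xi$. As $80\pi\log4<350$,

$$-\log|\psi(t)|\ge m(t)\ge\frac{a^2}{160}e^{-350N/a^2},\qquad|t|\le r.$$

**Step 3: conclusion.** Parseval's identity gives

$$\Big|\int P_0\phi\Big|=\frac1{2\pi}\Big|\int\psi(\omega)e^{-\omega^2/2}d\omega\Big|\le\max_{|t|\le r}|\psi(t)|+e^{-a^2/800}.$$

Finally, $\int_{|x|>a}|P|\phi\le(\int_{|x|>a}\phi/\cosh(ax))^{1/2}\le2e^{-a^2/2}$. Adding the bounds proves the lemma. ∎

**Proof of Theorem 2.1.** Write $p=p_k^\star$, $f=\phi/p$ and $\eta=\eta(a,2K+1)$. For large $k$ and $K\le k\log k$, the hypotheses of Lemma 5.1 hold. The components at $\pm a$ give

$$p(x)\ge\frac2ke^{-a^2/2}\cosh(ax)\phi(x).$$

The lemma therefore yields

$$\|\Pi_\Lambda f\|=\sup_{P\in V_\Lambda,\ \|P\|\le1}\Big|\int P\phi\Big|\le\sqrt k\,e^{a^2/4}\eta.$$

For $|x|\le1/a$ we have $p(x)\le\phi(a-|x|)\le e^{1-a^2/2}\phi(x)$. Hence $\|f\|^2\ge e^{a^2/2}/(4a)$.

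It remains to find a score near $f$. The map $\Phi(z)=\phi(\cdot-z)/p$ is entire with values in $L^2(p)$, and

$$\|\Phi(z)\|^2\le k\int\frac{|\phi(x-z)|^2}{\phi(x-a)}dx=ke^{|z-a|^2}.$$

Let $L_i$ be the Lagrange polynomials for the nodes $\mu_i$. Hermite's remainder formula reads

$$f-\sum_iL_i(0)\Phi(\mu_i)=\frac1{2\pi\iota}\oint_{|z|=8a}\Big(\prod_i\frac{-\mu_i}{z-\mu_i}\Big)\Phi(z)\frac{dz}z.$$

Its norm is at most $\sqrt k\,3^{-k}e^{81k/98}\le1$. Since $\sum_iL_i(0)=1$, the function $S=\sum_iL_i(0)\Phi(\mu_i)-1$ is the score of a perturbation of the weights, and $\|S-f\|\le2$. By (2.2),

$$\operatorname{eff}(\Lambda,p)\le\Big(\frac{\|\Pi_\Lambda f\|+2}{\|f\|-2}\Big)^2\le Ck^2\eta^2\le Ck^2\exp\big(-c_0k\,e^{-C_0K/k}\big).$$

For $K\le k\log k/(2C_0)$ we have $ke^{-C_0K/k}\ge\sqrt k$. The prefactor is then absorbed by halving $c_0$. ∎

**Proof of Theorem 2.2.** Let $p_2=\pi_1\phi(\cdot+R)+\pi_2\phi(\cdot-R)$ with $\pi_2/\pi_1=e^{-4R^2}$. With $x=t+2R$ and $A=2\pi_1e^{-9R^2/2}$,

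$$p_2(x)=Ae^{-2Rt}\cosh(Rt)\phi(t),\qquad\phi(x-R)=e^{-R^2/2-Rt}\phi(t).$$

Put $B^2=e^{-R^2}/A\ge e^{7R^2/2}/2$. Then

$$\int\frac{\phi(x-R)^2}{p_2(x)}dx=B^2\int\frac{\phi(t)}{\cosh(Rt)}dt\ge\frac{B^2}{2R}.$$

Obtain $p$ from $p_2$ by adding $k-2$ components with means in $(-R,R)$ and small total weight. By Fatou's lemma we can arrange that $p\ge p_2/2$ and that $f=\phi(\cdot-R)/p$ satisfies $\|f\|^2\ge B^2/(4R)$.

Apply Lemma 5.1 to $P(t+2R)e^{-Rt}$ for $P\in V_\Lambda$. It gives $\|\Pi_\Lambda f\|\le\sqrt2B\,\eta(R,2K+1)$. As $f-1$ is a score, $\operatorname{eff}(\Lambda,p)\le CR\,\eta(R,2K+1)^2$. The prefactor is absorbed as before. ∎

### 5.3 Proof of Theorem 2.3

We need two tools.

**Proposition 5.1** (Turán–Nazarov inequality [15])**.** *Let $f$ be an exponential polynomial of order at most $N$ with exponents $\lambda_j$. If $E$ is a subset of positive measure of a real interval $I$, then*

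$$\sup_I|f|\le e^{|I|\max_j|\operatorname{Re}\lambda_j|}\Big(\frac{C|I|}{|E|}\Big)^{N-1}\sup_E|f|.$$

The cited statement has constant coefficients. Polynomial coefficients follow by letting exponents coalesce.

**Lemma 5.2.** *Let $H$ be a Schwartz function with $|H|\le A$, and with $|H(x)|\le\delta/(1+x^2)$ for $|x|\ge Y$. Let $L>\max(Y,1)$, $h=2\pi/L$ and $I\subset\mathbb R$. The distance from $H$ to the span of $\{e^{\iota\omega x}:\omega\in h\mathbb Z\cap I\}$ is at most*

$$2A\Big(\int_{|x|>L-Y}p\Big)^{1/2}+5\delta+\frac1L\sum_{\omega\in h\mathbb Z\setminus I}|\hat H(\omega)|.$$

*Proof.* By Poisson summation, $\sum_lH(x+lL)=L^{-1}\sum_{\omega\in h\mathbb Z}\hat H(\omega)e^{\iota\omega x}$. The terms with $|x+lL|\ge Y$ total at most $5\delta$. Among $l\ne0$ there are at most two other terms, and none if $|x|\le L-Y$. Now discard the frequencies outside $I$. ∎

**Proof of Theorem 2.3.** Fix a score $S=\dot p/p$ with $\|S\|=1$, so that $\int|\dot p|\le1$. We approximate $1/p$ by a band-limited function $r$, and then approximate $r\dot p$ from $V_\Lambda$.

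**Step 1: localization.** By (2.1), $\dot p/\phi$ and $e^{\omega^2/2}\hat{\dot p}(\omega)$ are exponential polynomials of order at most $3R^2$, with exponents of modulus at most $R$. Each is bounded by $3e^{R^2/2}$ on a subset of $[-R,R]$ of measure at least $R$. For the first this follows from Markov's inequality, and for the second from $|\hat{\dot p}|\le1$. Proposition 5.1 gives

$$|\dot p(x)|,\ |\hat{\dot p}(x)|\le e^{-x^2/2+CR(|x|+R)}\le e^{C'R^2-x^2/4}.\tag{5.3}$$

Also $\phi(|x|+R)\le p(x)\le e^{R^2-x^2/4}$, so $S^2p\le e^{-x^2/2+CR(|x|+R)}$. Hence there is a universal $B\ge1$ such that, with $D=BR$,

$$\int_{|x|>D}S^2p\le e^{-R^2}.\tag{5.4}$$

**Step 2: a kernel.** We have $p(z)=\phi(z)\sum_ia_ie^{\mu_iz}$ with $a_i>0$. Taking the real part of the sum shows that $|p(t+\iota y)|\ge p(t)/2$ for $|y|\le1/R$. Moreover, $|(\log p)'|\le4D$ on $[-3D,3D]$, and $p(x)/p(t)\le e^{5D^2}$ whenever $|t|\le2D$. Therefore

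$$\frac{p(x)}{|p(t+\iota y)|}\le2e^{5D\min(|x-t|,D)},\qquad x\in\mathbb R,\ |t|\le2D,\ |y|\le1/R.\tag{5.5}$$

Let $\alpha=3eD$ and $M=\lceil3D^2\rceil$. For an integer $0\le m<M$, put

$$w(z)=\prod_{j=m+1}^M\operatorname{sinc}^2(\alpha z/j),\qquad\Omega_m=2\alpha\sum_{j=m+1}^M\frac1j\le CR\Big(1+\log\frac M{m+1}\Big).$$

Then $\hat w$ is nonnegative, has integral $2\pi$, and is supported in $[-\Omega_m,\Omega_m]$. Apply the bound $|\operatorname{sinc}(x+\iota y)|\le e^{|y|}\min(1,1/|x|)$. Each factor of $w$ with $j\le3D\min(|x|,D)$ gains $e^{-2}$, so

$$|w(x+\iota y)|\le\exp\big(\Omega_m|y|+2m+2-6D\min(|x|,D)\big).\tag{5.6}$$

**Step 3: approximate reciprocals.** Put $F=p^{-1}\mathbf 1_{[-2D,2D]}$.

For part (a), let $r=F*w$. By (5.5) and (5.6), $0\le rp\le CRe^{2m}$ everywhere. Since $w\ge1/2$ on $[-1/\alpha,1/\alpha]$, the bound on $(\log p)'$ gives $rp\ge c/R$ on $[-D,D]$. With (5.4), the function $H=r\dot p=(rp)S$ satisfies

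$$\langle S,H\rangle\ge c/R,\qquad\|H\|\le CRe^{2m}.\tag{5.7}$$

For part (b), take $m=0$ and $\Omega'=\Omega_0+4R\log R$. Let $r=F*\kappa$ with $\kappa(x)=w(x)\sin(\Omega'x)/(\pi x)$. Then $|rp|\le CR\Omega'$ everywhere. For $|x|\le D$,

$$r(x)p(x)=\int_{-2D}^{2D}\frac{p(x)}{p(t)}\,w(x-t)\,\frac{e^{\iota\Omega'(t-x)}-e^{-\iota\Omega'(t-x)}}{2\pi\iota(t-x)}\,dt.$$

Move the two exponentials to the upper and lower halves of the boundary of the rectangle $|\operatorname{Re}t|\le2D$, $|\operatorname{Im}t|\le1/R$. The pole at $t=x$ contributes $1$. By (5.5) and (5.6), the horizontal sides contribute $O(R^2e^{(\Omega_0-\Omega')/R})=O(R^{-2})$, and the vertical sides contribute $O(e^{-D^2})$. With (5.4), the function $H=r\dot p$ satisfies

$$\|S-H\|\le CR^{-2}.\tag{5.8}$$

**Step 4: passing to the grid.** In both cases $\int|\hat r|\le e^{CR^2}$ and $\hat r$ is supported in $[-\Omega_r,\Omega_r]$. Here $\Omega_r=\Omega_m$ in (a) and $\Omega_r=\Omega_0+\Omega'$ in (b). By (5.3),

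$$|H(x)|\le e^{CR^2-x^2/4},\qquad|\hat H(\omega)|\le e^{CR^2-(|\omega|-\Omega_r)_+^2/4}.$$

Apply Lemma 5.2 with $Y=C_1R$, for a large universal $C_1$, and with $\delta=e^{-R^2}$. It gives $\operatorname{dist}(H,V_\Lambda)\le7e^{-R^2}$, provided that $2\pi/h\ge2C_1R$ and $\Omega\ge\Omega_r+C_1R$.

In case (b), $\Omega_r=O(R\log R)$, so (5.8) and (2.2) prove the claim.

In case (a), (5.7) gives $\|\Pi_\Lambda S\|\ge cR^{-2}e^{-2m}$. The condition on $\Omega$ holds if $\Omega\ge C_2R(1+\log\frac M{m+1})$ for a suitable $C_2$. For $\Omega\ge C_2R$, choose $m+1=\lceil Me^{1-\Omega/(C_2R)}\rceil$. This proves the claim. ∎

### 5.4 Proof of Theorem 3.1: constructions

Constants may now depend on $p$. Write $p(z)=\phi(z)\sum_ia_ie^{\mu_iz}$ with $a_i>0$. The sum has zeros, since otherwise Hadamard's theorem would make it a single exponential. If $|\operatorname{Im}z|<\pi/(\mu_k-\mu_1)$, its terms lie in a common open half-plane and it does not vanish.

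For some $x_0$, an extreme term dominates the sum when $|\operatorname{Re}z|\ge x_0$. So all zeros have $|\operatorname{Re}z|<x_0$, and the minimum defining $b$ is attained. Uniformly over unit scores, $|S(z)|\le C(1+|z|)^2$ on $|\operatorname{Re}z|\ge x_0$ and on any fixed closed horizontal strip free of zeros. On the real line, $p(x)=e^{-x^2/2+O(1+|x|)}$.

Fix $0<\beta<b$ and $\epsilon=1/M$, with $M\ge4$ an integer. Let $T\to\infty$ and $\sigma=T^{1/4}$. Call a quantity *negligible* if it is $O(e^{-AT})$ for every $A$.

**Step 1: a cutoff.** Put $D=(2+\epsilon)\sqrt T$ and $\chi=\mathbf 1_{[-D,D]}*g(\cdot\,;0,\sigma^{-2})$. For a unit score $S$, let $F=S\chi$. We have

$$|\chi(x+\iota y)|\le\exp\big(\tfrac12\sigma^2(y^2-(|x|-D)_+^2)\big),$$

and $1-\chi$ is negligible on $[-2\sqrt T,2\sqrt T]$. Thus $\|S-F\|\le e^{-T+o(T)}$. Also,

$$|F(x+\iota y)|\le\frac{e^{o(T)}}{1+x^2}\quad\text{if }|y|\le\beta,\text{ or if }|x|\ge x_0\text{ and }|y|\le T^{1/8}.\tag{5.9}$$

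Shifting the contour gives $|\hat F(\omega)|\le e^{o(T)-\beta|\omega|}$.

**Step 2: uniform grids.** The function $(1+x^2)F(x)$ is negligible for $|x|\ge Y=(2+2\epsilon)\sqrt T$. Apply Lemma 5.2 with $L=(4+2\epsilon)\sqrt T$ and $I=[-T/\beta,T/\beta]$. It gives a uniform grid with loss at most $e^{-2T+o(T)}$ and at most $(2+\epsilon)T^{3/2}/(\pi\beta)$ frequencies.

**Step 3: frequency bands.** Let $\omega_m=m\epsilon T/\beta$. Put $I_0=[-\omega_1,\omega_1]$, and put $I_m=[\omega_m,\omega_{m+1}]$ and $I_{-m}=-I_m$ for $1\le m<M$. Define $F_m=F*\kappa_m$, where

$$\kappa_m(z)=\frac{e^{-\sigma^2z^2/2}}{2\pi}\int_{I_m}e^{\iota\omega z}d\omega,\qquad\hat\kappa_m=\mathbf 1_{I_m}*g(\cdot\,;0,\sigma^2).$$

The function $\hat\kappa_m$ is negligible outside the $T^{7/8}$-neighborhood $I_m^+$ of $I_m$. The sum $\sum_m\hat\kappa_m$ lies in $[0,1]$, and differs negligibly from $1$ for $|\omega|\le\omega_M-T^{7/8}$. The bound on $\hat F$ therefore gives

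$$\sup\Big|F-\sum_mF_m\Big|\le e^{-T+o(T)},\qquad\sup|F_m|\le e^{-|m|\epsilon T+o(T)}.$$

Gaussian decay makes $(1+x^2)F_0(x)$ negligible for $|x|\ge3\sqrt T$.

For $m\ge1$, we claim that $(1+x^2)F_m(x)$ is negligible already for $|x|\ge\epsilon\sqrt T$. In $\int F(x-t)\kappa_m(t)dt$, replace the segment $|t|\le|x|/2$ by the other three sides of the rectangle of height $T^{1/8}$ above it. There $|\operatorname{Re}(x-t)|\ge|x|/2\ge x_0$, so $F$ is holomorphic and (5.9) applies. On the new contour,

$$|\kappa_m(t)|\le\exp\big(o(T)-\omega_1\operatorname{Im}t-\tfrac12\sigma^2(\operatorname{Re}t)^2\big).$$

On the top side, $\omega_1\operatorname{Im}t=\epsilon T^{9/8}/\beta$. Elsewhere $|\operatorname{Re}t|\ge|x|/2$, and $\sigma^2x^2\ge\epsilon^2T^{3/2}$. This proves the claim.

**Step 4: one grid for each band.** Apply Lemma 5.2 to $F_m$ with $I=I_m^+$. For $m=0$ take $Y=3\sqrt T$ and $L=5\sqrt T$. For $m\ge1$ take

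$$Y=\epsilon\sqrt T,\qquad L=\big(2\sqrt{1-m\epsilon}+\epsilon\big)\sqrt T.$$

Each error is at most $e^{-T+o(T)}$. Negative $m$ follow by conjugation. The union of these grids has loss at most $e^{-2T+o(T)}$, and its number of positive frequencies is at most

$$\frac{T^{3/2}}{2\pi\beta}\Big(5\epsilon+\epsilon\sum_{m=1}^{M-1}\big(2\sqrt{1-m\epsilon}+\epsilon\big)+o(1)\Big)\le\frac{T^{3/2}}{2\pi\beta}\Big(\frac43+6\epsilon+o(1)\Big).$$

Letting $\epsilon\to0$ and $\beta\to b$ here and in Step 2 shows that both rates in (3.1) are attained. ∎

### 5.5 Proof of Theorem 3.1: lower bounds on the loss

We use the score of $\mu_1$, namely $S_*(z)=\pi_1(z-\mu_1)\phi(z-\mu_1)/p(z)$. It has a pole at every zero of $p$. For a design with $K$ frequencies, write $Z=\{0\}\cup\Lambda\cup(-\Lambda)$.

**Lemma 5.3.** *Let $\sigma\ge2$, $\tau\ge0$ and $W=2\sigma\sqrt{2K+1}$. Suppose that $U$ is entire and real on $\mathbb R$, that $|U(\omega)|\le Ae^{\tau|\operatorname{Im}\omega|}$, and that $U(\xi)=1$ for a real $\xi$. Suppose also that $U$ vanishes on $Z\cap[\xi-W,\xi+W]$. If $\xi\to\infty$ and $\sigma^2+\log(A(1+\tau))=o(\xi)$, then*

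$$\log\frac1{\ell(\Lambda)}\le2b\xi+2(1+4\sigma^{-2})(\tau+C)^2+o(\xi).$$

*Proof.* Choose $b_1>b$ such that $p$ has no zero with $b<\operatorname{Im}z\le b_1$. Define $q$ by

$$2\pi\iota\sum_{p(z_j)=0,\ \operatorname{Im}z_j=b}\operatorname{Res}_{z_j}\big(S_*(z)e^{\iota\omega z}\big)=e^{-b\omega}q(\omega).$$

This is a fixed nonzero exponential polynomial with imaginary exponents. Put $q^*(\omega)=\overline{q(\bar\omega)}$ and

$$B(\omega)=\prod_{\lambda\in Z,\ |\lambda-\xi|>W}\Big(1-\frac{(\omega-\xi)^2}{(\lambda-\xi)^2}\Big),$$

$$\Phi(\omega)=U(\omega)^2B(\omega)^2q^*(\omega)e^{-(\omega-\xi)^2/\sigma^2},\qquad\Psi(z)=\int\Phi(\omega)e^{\iota\omega z}d\omega.$$

**Step 1: size of $\Psi$.** The choice of $W$ gives $|B(\omega)|^2\le e^{|\omega-\xi|^2/(2\sigma^2)}$. With $\tau_1=2\tau+C$, it follows that

$$|\Phi(\xi+t+\iota y)|\le e^{o(\xi)}(1+|t|)^C\exp\Big(-\frac{t^2}{2\sigma^2}+\tau_1|y|+\frac{3y^2}{2\sigma^2}\Big).$$

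Shift the integral defining $\Psi$ to $y=\operatorname{sgn}(x)\,\sigma^2(|x|-\tau_1)_+/3$. For $0\le v\le b_1$ this gives

$$|\Psi(x+\iota v)|\le\exp\big(o(\xi)-v\xi-\sigma^2(|x|-\tau_1)_+^2/6\big).\tag{5.10}$$

Now $1/p(x)\le Ce^{(|x|+C)^2/2}$. Put $d=(|x|-\tau_1)_+$ and use

$$(|x|+C)^2\le(1+4\sigma^{-2})(\tau_1+C)^2+(1+\sigma^2/4)d^2.$$

Since $\sigma\ge2$, the decay in (5.10) dominates the term in $d^2$. We obtain

$$\Big(\int|\Psi|^2/p\Big)^{1/2}\le\exp\big((1+4\sigma^{-2})(\tau+C)^2+o(\xi)\big).\tag{5.11}$$

**Step 2: pairing with the score.** Move the contour to $\operatorname{Im}z=b_1$. By (5.10) and the definition of $q$,

$$\int S_*\Psi=\int e^{-b\omega}|q(\omega)|^2U(\omega)^2B(\omega)^2e^{-(\omega-\xi)^2/\sigma^2}d\omega+O\big(e^{-b_1\xi+o(\xi)}\big).$$

The integrand on the right is nonnegative. Let $\delta=c/(A(1+\tau))$ with $c$ small. On $[\xi,\xi+\delta]$, Cauchy's estimate gives $U\ge1/2$, and also $B\ge1/2$.

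On at least half of this interval, $|q|^2\le2\delta^{-1}\int_\xi^{\xi+\delta}|q|^2$. Apply Proposition 5.1 to that subset, with $I=[0,\xi+1]$. It gives

$$\int_\xi^{\xi+\delta}|q|^2\ge c\big(\delta/(1+\xi)\big)^C=e^{-o(\xi)}.$$

Consequently $|\int S_*\Psi|\ge e^{-b\xi-o(\xi)}$.

**Step 3: duality.** Since $\Phi$ vanishes on $Z$, we have $\int P\Psi=0$ for all $P\in V_\Lambda$. Hence

$$\Big|\int S_*\Psi\Big|\le\operatorname{dist}(S_*,V_\Lambda)\Big(\int|\Psi|^2/p\Big)^{1/2}.$$

Combine this with Step 2, (5.11) and (2.2). ∎

**Proof of (3.2).** Apply the lemma with $U=1$, $\tau=0$, $\sigma=2$ and $\xi=\Omega+W+1$. ∎

**Uniform grids.** Define $T$ by $K=2T^{3/2}/(\pi b)$. We show that $\ell\ge e^{-2T-o(T)}$ for every step $h$.

If $h<\pi/(2\sqrt T)$, then $\Omega<T/b$, and (3.2) gives the claim.

Otherwise the elements of $V_\Lambda$ have a common period $L\in[2\sqrt T,4\sqrt T]$. The score $S_*$ tends to $0$ at $+\infty$ and to $-\infty$ at $-\infty$. So for large $T$, every $P\in V_\Lambda$ and every $x\in[L/2,L/2+1]$,

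$$|(S_*-P)(x)|^2+|(S_*-P)(x-L)|^2\ge\tfrac12.$$

At both points $p\ge e^{-2T-o(T)}$. Integrating over $x$ gives the claim.

**Arbitrary designs.** Fix $0<\epsilon<1$, and define $T$ by

$$K=(1-\epsilon)\frac{2T^{3/2}}{3\pi b}=(1-\epsilon)\int_0^{T/b}\frac{\sqrt{T-b\omega}}\pi\,d\omega.$$

Divide $[0,T/b)$ into $M$ equal intervals $I_m=[\omega_m,\omega_{m+1})$, and put $\tau_m=\sqrt{T-b\omega_{m+1}}$. Let $I_m^-$ be $I_m$ with a length $T^{9/10}$ removed at each end.

For $1\le m\le M-2$, the lattice $(\pi/\tau_m)\mathbb Z$ has $(1+o(1))\tau_m|I_m|/\pi$ points in $I_m^-$. These numbers form a Riemann sum for the integral above. For a large fixed $M$ and all large $T$, their total exceeds $K$. Hence, for some such $m$, there are more lattice points in $I_m^-$ than frequencies of $\Lambda$ in $I_m$.

By linear algebra, there are real coefficients $c_l$, not all zero, such that

$$U(\omega)=\sum_{l:\ \pi l/\tau_m\in I_m^-}c_l\operatorname{sinc}(\tau_m\omega-\pi l)$$

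vanishes on $\Lambda\cap I_m$. Normalize them so that $\max_l|c_l|=c_{l_*}=1$, and put $\xi=\pi l_*/\tau_m$. Then $U(\xi)=1$, and $\xi$ is of order $T$.

Take $\tau=\tau_m$, $A=O(T^{3/2})$ and $\sigma=T^{1/10}$. Then $W=O(T^{17/20})$, so $[\xi-W,\xi+W]\subset I_m$ for large $T$. Lemma 5.3 gives

$$\log\frac1{\ell(\Lambda)}\le2b\omega_{m+1}+2\tau_m^2+o(T)=2T+o(T).$$

Letting $\epsilon\to0$ completes the proof of Theorem 3.1. ∎
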